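# A Phase Transition for Global Factors of Growing Dimension in the Gaussian Multilevel Matrix Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multilevel matrix factor model when the global factor may be as large as the data and the number of dates $T$ may stay bounded. The data are Gaussian and independent over time. The dimensions are comparable, the factor covariance is separable, and the covariance of each group is at most the identity. For two groups, let $\theta$ be $T$ times the normalized squared Frobenius norm of their cross-covariance.

If $\theta$ stays above one, a polynomial-time estimator is correlated with the products of the global loading matrices, for all loadings and all factor dimensions. This requires known within-group covariances, in which case we find the exact limiting correlation, or $T$ much larger than the squared logarithm of the dimension. Otherwise about twice as many dates suffice. If $\theta$ stays below one, every estimator fails in a model with randomly rotated loadings. We prove this for every $T$ when the factor has full size, and for $T$ above a constant when both of its dimensions are at least half, but less than all, of those of the data. For smaller factors of growing size, low-degree polynomial tests fail below the same constant.

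*Keywords:* Matrix-variate data; Multilevel factor model; Many weak factors; Phase transition; Zonal polynomials

## 1 Introduction

Matrix factor models reduce the rows and the columns of a panel at the same time (Wang et al., 2019). For panels that come in groups, Zhang et al. (2023) introduced a multilevel version. One global matrix factor enters every group through that group's own row and column loadings, and these loadings are estimated from the covariances between groups. Liu et al. (2026) added main effects and a step that aligns the coordinates in which different groups see the global factor.

Both papers treat a small $k_1\times k_2$ global factor observed over many dates. The alignment step, for instance, inverts a Gram matrix of order $k_1k_2$, so it needs $T\ge k_1k_2$. The parameter count in Remark 2 of Zhang et al. (2023) suggests that the matrix structure could do much more. Whatever the size of the factor, the number of global loadings of a roughly square panel is at most a constant times the number of entries observed on one date. A bounded number of dates might therefore suffice. We ask exactly how many are needed.

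For Gaussian data under the conditions of Section 4, the answer is a threshold at $\theta=1$, with $\theta$ defined in (3). The simplest case has two groups, square orthogonal loadings and white noise, with the global factor explaining a share $\rho$ of the variance. Then $\theta=T\rho^2$. If $\rho=0.3$ and the dimensions grow, no estimator based on eleven dates is correlated with the rotations that link the groups, while a polynomial-time estimator based on twelve dates is.

The positive result covers arbitrary loadings and all $k_1,k_2$. It needs known within-group covariances or $T\gg\log^2N$, where $N$ is the dimension; otherwise it loses a factor of about two. For well-conditioned loadings and $k_1=o(N)$, the row loading spaces and $k_1$ are estimated consistently as soon as this threshold is passed. The negative results concern randomly rotated loadings. They apply to all procedures for the large factors specified in Theorem 3, and to low-degree tests for smaller ones.

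The closest earlier results determine orders of magnitude only. Tsiligkaridis and Hero (2013) and Puchkin and Rakhuba (2024) estimate Kronecker covariances from few observations, using the rearrangement of Van Loan and Pitsianis (1993). Chen et al. (2021) study canonical correlations of matrix data. Han et al. (2024) obtain optimal rates for tensor factor models by iterated projection. Chizewer et al. (2026) treat the related problem of exact and approximate orthogonal equivalence of random tensors. To our knowledge, neither the critical constant nor the accuracy above it was known. The difficulty is that, for bounded $T$, the rearranged cross-covariance is a sum of a few Kronecker products, to which spiked matrix theory does not apply.

Several ideas in the proofs come from elsewhere. Polynomials indexed by paths of logarithmic length follow Hopkins and Steurer (2017); see also Li (2025). Multiplying the same statistic of two data sets follows Mao et al. (2024). Our leading diagrams are relatives of the annular diagrams of Kusalik et al. (2007). The lower bounds use the second moment method of Banks et al. (2018) and Perry et al. (2018). For a factor of full size, that moment is an orthogonal analogue of the partition functions in Aharony et al. (2004). Lemma 5 uses the growth process of Kerov (2000) and its martingale property (Fulman, 2006).

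Section 2 sets up the model, Section 3 gives the estimators, Section 4 states the theorems and Section 5 concludes. The proofs are in the Appendix. We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_{\min}$ for the Frobenius norm, the spectral norm and the least nonzero singular value, and $\langle A,B\rangle=\operatorname{tr}(A'B)$. A prime is a transpose without conjugation, and $\mathcal M(A)$ is the column space of $A$.

## 2 The model with many global factors

For groups $m=1,\dots,M$ and dates $t=1,\dots,T$ we observe the $N_m\times p_m$ matrices
$$X_{mt}=R_mG_tC_m'+\Gamma_mF_{mt}\Lambda_m'+E_{mt}.\tag{1}$$
Here $G_t$ is the $k_1\times k_2$ global factor, $F_{mt}$ is the local factor of group $m$, and $E_{mt}$ is noise. None of the factor dimensions is assumed bounded. Our procedures use one pair of groups, labelled 1 and 2, and can be applied to any pair.

A separable covariance of $G_t$ can be absorbed into the loadings, so we take $\operatorname{Var}(\operatorname{vec}G_t)=I$. When only $G_t$ links the groups,
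$$\operatorname{Cov}(\operatorname{vec}X_{1t},\operatorname{vec}X_{2t})=B\otimes A,\qquad A=R_1R_2',\quad B=C_1C_2'.\tag{2}$$
The targets are $A$ and $B$, each up to a scalar. Their singular spaces are the four global loading spaces. They also describe how the coordinates of one group correspond to those of the other. For square orthogonal loadings, this correspondence is all there is to estimate.

Put $N=\max(N_1,N_2,p_1,p_2)$, $\bar N=\sqrt{N_1N_2}$, $\bar p=\sqrt{p_1p_2}$, and
$$\theta=\frac{T\,\|A\|_F^2\|B\|_F^2}{\bar N\bar p},\qquad \beta=\frac{\bar N}{\bar p}.\tag{3}$$

**Interpretation:** If the two groups have the same size and identity covariance, $\theta$ is $T$ times their average squared canonical correlation. For $M=2$, the quantity $\|A\|_F^2\|B\|_F^2$ is the trace of the matrix $W_{1,1}$ whose eigenvectors Zhang et al. (2023) estimate.

**Remark 1:** The lower bounds use the following *rotation model*. Let $M=2$, $N_1=N_2$, $p_1=p_2$ and $0<\rho<1$. Draw $U_1,U_2\in\mathbb R^{N_1\times k_1}$ and $V_1,V_2\in\mathbb R^{p_1\times k_2}$ independently and uniformly among matrices with orthonormal columns. Set
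$$X_{mt}=\sqrt\rho\,U_mG_tV_m'+E_{mt},\qquad \operatorname{Var}(\operatorname{vec}E_{mt})=I-\rho\,V_mV_m'\otimes U_mU_m',\tag{4}$$
where, given the loadings, all $G_t$ and $E_{mt}$ are independent and Gaussian. Each group alone is standard white noise. We have $\theta=T\rho^2\kappa_1\kappa_2$, where $\kappa_1=k_1/N_1$ and $\kappa_2=k_2/p_1$. If $\kappa_1=\kappa_2=1$, the noise entries are independent with variance $1-\rho$.

## 3 Estimation Procedures

### 3.1 Estimation of the products of the global loadings

Let $a=\operatorname{vec}A/\|A\|_F$ and $b=\operatorname{vec}B/\|B\|_F$. The rearranged cross-covariance
$$H=(T\bar N\bar p)^{-1/2}\sum_{t=1}^TX_{2t}\otimes X_{1t}\tag{5}$$
has mean $\sqrt\theta\,ab'$, which has rank one for all $k_1,k_2$.

Fix $\varepsilon\in(0,1)$, and let $n$ be the least even integer with $(1+\varepsilon)^n\ge N^{40}$. We compute a version $\widehat S$ of $(HH')^{n/2}$ in which no two factors from the same group covary. There are three ways to do so.

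**(a) Known covariances.** Add independent Gaussian noise to the data, once, so that each group has identity covariance. Then replace $X_{mt}$ in (5) by $X_{mt}+\mathrm iZ_{mt}$, where the $Z_{mt}$ are simulated independent standard Gaussian matrices. Let $\widehat S$ be the average of $\operatorname{Re}(HH')^{n/2}$ over $8^n$ independent draws of the $Z_{mt}$.

**(b) Unknown covariances, many dates.** Give each date one of $n$ colours, independently and uniformly (Alon et al., 1995). Let $H_c$ be the part of (5) with colour $c$. Let $\widehat S$ be the average, over $8^n$ colourings, of
$$\frac{n^n}{n!}\sum_\sigma H_{\sigma(1)}H_{\sigma(2)}'\cdots H_{\sigma(n-1)}H_{\sigma(n)}'.$$
The sum runs over the permutations of the colours and is computed by recursion over subsets of colours.

**(c) Unknown covariances, few dates.** Form (5) from the $\lfloor T/2\rfloor$ complex observations
$$(X_{1,2t-1}+\mathrm iX_{1,2t})/\sqrt2,\qquad (X_{2,2t-1}-\mathrm iX_{2,2t})/\sqrt2,$$
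with $\lfloor T/2\rfloor$ in place of $T$. Let $\widehat S=\operatorname{Re}(HH')^{n/2}$.

In each version, draw a standard Gaussian vector $\xi$ and set $\operatorname{vec}\widehat A=\widehat S\xi/\|\widehat S\xi\|_2$. Transposing the data gives $\widehat B$. We declare a global factor present if $\|\widehat S\|_F>N^2$. The cost is $TN^{O(1/\varepsilon)}$ arithmetic operations.

### 3.2 Estimation of the loading spaces and the number of factors

Reserve the last $T_2=\lceil\varepsilon T/8\rceil$ dates. Compute $\widehat B$ from the others, with $\varepsilon/2$ in place of $\varepsilon$. Obtain $\check B$ by setting to zero the singular values of $\widehat B$ that exceed $\sqrt{T_2/N}$, and put
$$\widetilde A=T_2^{-1}\sum_{t>T-T_2}X_{1t}\check BX_{2t}'.$$
Let $\widehat k_1$ be the number of singular values of $\widetilde A$ above $30\sqrt{N/T_2}$. Let $\widehat P$ be the projection on the corresponding left singular vectors. It estimates the projection $P$ on $\mathcal M(R_1)$. The other three loading spaces are treated by exchanging the groups or transposing.

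## 4 Theoretical Properties

Limits are taken as $N\to\infty$ with $\varepsilon$ fixed. All other quantities, including $T$, $k_1$ and $k_2$, may depend on $N$.

**Condition 1.** The factors and the noise are centred, jointly Gaussian, and independent and identically distributed over $t$. We have $\operatorname{Var}(\operatorname{vec}G_t)=I$, and $R_m,C_m$ have full column rank. The factor $G_t$ and the $M$ matrices $\Gamma_mF_{mt}\Lambda_m'+E_{mt}$ are mutually independent.

**Condition 2.** $\Sigma_m=\operatorname{Var}(\operatorname{vec}X_{mt})\preceq I$ for $m=1,2$.

**Condition 3.** $\min(N_1,N_2,p_1,p_2)\ge c_0N$ for a constant $c_0>0$.

Any known bound on $\|\Sigma_m\|_2$ reduces to Condition 2 by rescaling. The local part is otherwise unrestricted, and its loading spaces may overlap the global ones. Condition 2 describes factors that are individually weak, although together they may explain most of the variance. The rotation model satisfies Conditions 1 and 2, given its loadings.

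**Condition 4.** One of the following holds, and the corresponding version of $\widehat S$ is used.

- (a) $\Sigma_1$ and $\Sigma_2$ are known. Put $\theta_*=\theta$.
- (b) $T/\log^2N\to\infty$. Put $\theta_*=\theta$.
- (c) $T\ge2$. Put $\theta_*=\theta\lfloor T/2\rfloor/T$.

Accuracy is measured by the squared correlation $\mathcal C(\widehat A,A)=\langle\widehat A,A\rangle^2/(\|\widehat A\|_F^2\|A\|_F^2)$.

**Theorem 1.** *Assume Conditions 1–4.*

*(i) If $\theta_*\ge1+\varepsilon$, then $1/\mathcal C(\widehat A,A)=O_p(1)$ and $\Pr(\|\widehat S\|_F>N^2)\to1$. If there is no global factor, this probability tends to zero.*

*(ii) In version (a), if $\theta\ge1+\varepsilon$, then*
$$\mathcal C(\widehat A,A)=q+o_p(1),\qquad \|P\widehat A\|_F^2=q+(1-q)\frac{k_1}{N_1}+o_p(1),\qquad q=\frac{\theta^2-1}{\theta(\theta+\beta)}.$$

*The corresponding statements hold for $\widehat B$, with $1/\beta$ in place of $\beta$.*

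For square panels, $q=1-1/\theta$. In general, $q$ is the limit that the leading singular vector of $H$ would attain if $H-\mathrm EH$ had independent Gaussian entries of variance $1/(\bar N\bar p)$ (Benaych-Georges and Nadakuditi, 2012). Theorem 1 attains it even for $T=2$, when the order $N^4$ entries of $H$ are built from order $N^2$ random numbers.

**Remark 2:** Known dynamics can be allowed in version (a). Suppose that $\operatorname{Cov}(\operatorname{vec}G_t,\operatorname{vec}G_u)=K_{tu}I$ for a known $K$ with $\|K\|_2=1$. Suppose also that the global and group-specific processes are Gaussian and mutually independent, and that the covariance of each group over all dates is known and at most $I$. Then Theorem 1 holds for a weighted form of (5), with $\|K\|_F^2$ in place of $T$.

**Theorem 2.** *Assume Conditions 1–4, $\theta_*\ge1+\varepsilon$, and*
$$r_N=\frac{\sqrt{N/T}}{\|A\|_{\min}\|B\|_F}\to0.$$
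*Then $\Pr(\widehat k_1=k_1)\to1$ and $\|\widehat P-P\|_2=O_p(r_N)$.*

If $\|A\|_2\asymp\|A\|_{\min}$, then $r_N\asymp\sqrt{k_1/(\theta N)}$. Hence for $k_1=o(N)$ consistency holds immediately above the threshold.

For fixed $k_1,k_2$ and loadings with singular values of order one, the error is $\sqrt{N/T}$ once $T$ exceeds an explicit multiple of $N^2$. Theorem 1 of Zhang et al. (2023), with $\delta_1=\delta_2=1$, gives $N^2/\sqrt T$ and needs $T\gg N^4$. That theorem allows non-Gaussian data, mixing factors and strong local factors, which ours does not.

The next theorem shows that the constant one cannot be lowered. Let $\mathbb P$ be the law of the rotation model, including the draw of the loadings. Let $\mathbb Q$ be the law with $\rho=0$.

**Theorem 3.** *In the rotation model, assume Condition 3, $\theta\le1-\varepsilon$, and one of the following:*

*(i) $\kappa_1=\kappa_2=1$, with any $T\ge1$;*

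*(ii) $1/2\le\kappa_1,\kappa_2<1$ and $T\ge200/\varepsilon$.*

*Then no test of $\mathbb Q$ against $\mathbb P$ has both error probabilities tending to zero, and every estimator satisfies $\mathrm E\,\mathcal C(\widehat A,A)\to0$. The same holds for $B$. In case (ii), every estimated projection $\widehat P$ of rank $k_1$ satisfies*
$$\mathrm E\{1-\operatorname{tr}(\widehat PP)/k_1\}\ge(1-\kappa_1)(1-o(1)).$$

The quantity in braces is the squared distance $\mathcal D^2$ of Zhang et al. (2023), and $1-\kappa_1$ is its mean under random guessing. Theorems 1 and 3 show that in these models unlimited computation does not lower the threshold for detection or for correlated estimation of $A$ and $B$. Smaller factors behave differently.

**Theorem 4.** *Consider the rotation model under Condition 3.*

*(i) If $\theta\le1-\varepsilon$, every polynomial $f$ of the data with degree at most $\varepsilon\min(k_1,k_2)/2$ satisfies $|\mathrm E_{\mathbb P}f|\le C_\varepsilon(\mathrm E_{\mathbb Q}f^2)^{1/2}$, where $C_\varepsilon$ depends only on $\varepsilon$.*

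*(ii) If $\max(k_1,k_2)=o(N)$ and $\theta$ is bounded away from zero, some test has both error probabilities tending to zero.*

When $\min(k_1,k_2)\gg\log N$, part (i) is the customary evidence that no polynomial-time test works below the threshold (Kunisky et al., 2019). It does not prove that statement. Part (ii) shows that any such barrier for small factors is purely computational.

## 5 Conclusion

In the Gaussian multilevel matrix factor model, the link between two groups can be learned from a bounded number of dates, even when the global factor has as many entries as the data. With known within-group covariances or $T\gg\log^2N$, the worst-case threshold under Conditions 1–3 is exactly $\theta=1$.

Some questions remain. For bounded $T$ and unknown covariances, our upper and lower bounds differ by a factor of about two. The information-theoretic threshold for $\kappa_1,\kappa_2<1/2$ is not determined. We have not treated non-Gaussian data, unknown dynamics or pervasive local factors. Finally, the exponent in the running time is large, so the estimator shows what is attainable and is not a practical proposal.

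## Appendix: Proofs

Write $X_t=X_{1t}$ and $Y_t=X_{2t}$. Condition 2 gives $\|A\|_2\|B\|_2\le1$, so after moving a scalar we may assume $\|A\|_2,\|B\|_2\le1$. Put $\alpha_1=\|A\|_F^2/\bar N$ and $\alpha_2=\|B\|_F^2/\bar p$. Then $\alpha_1,\alpha_2\le1$ and $\theta=T\alpha_1\alpha_2$.

In Lemmas 1–3 we assume $\Sigma_1=\Sigma_2=I$. Let $S$ be the expectation, over the $Z_{mt}$ only, of the matrix $(HH')^{n/2}$ of version (a). It is real and symmetric. We study the four statistics
$$\operatorname{tr}S^2,\qquad \operatorname{tr}S^3,\qquad \operatorname{tr}\{(I\otimes P)S^2\},\qquad \theta\,a'Sa=\operatorname{tr}\{(\mathrm EH)(\mathrm EH)'S\}.\tag{6}$$
Each expands into a sum, over dates, of a trace of $X$ matrices times a trace of $Y$ matrices. The following terms describe this expansion.

- A *necklace* is a cycle of *positions*, one for each factor $H$ or $H'$. The $n$ positions from one factor $S$ form a *strand*. In the last statistic, the two factors $\mathrm EH$ form a *short strand*.
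- Each position has an $X$-node and a $Y$-node. The $X$-nodes of a necklace form one *circle*, and its $Y$-nodes form another.
- A *corner* is the gap between consecutive nodes of a circle. It stands for a summed index, alternately of row type and column type. Consecutive strands meet at a *junction*, where the corners have row type.
- A *pairing* of one or two necklaces is a perfect matching of their nodes in which no pair lies in the same circle and the same strand. A pair is *cross* if it joins an $X$-node to a $Y$-node. It is *vertical* if it joins the two nodes of one position. Nodes of a short strand must be paired vertically.
- A *date class* is a class of positions under the equivalence relation generated by the pairs.
- A *face* is a cycle that alternates between pairs and corners of a single type. Its *length* is its number of corners. It is *mixed* if it contains a cross pair, and *pure* otherwise.

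Let $L$ be the total number of positions, so that there are $L$ pairs and $2L$ corners. For a pairing, let $\tau$ be the number of date classes and $v$ the number of vertical pairs. Put $g=L-\#\{\text{faces}\}$.

A row face with $j_1$ corners on $X$-circles, $j_2$ corners on $Y$-circles and $2h$ cross pairs has *value*
$$N_1^{-j_1/2}N_2^{-j_2/2}\operatorname{tr}(AA')^h.$$
For $h=0$ the trace means $N_1$ or $N_2$, according to the side on which the face lies. Column faces have the same value with $p_1,p_2,B$. The *weight* of a pairing is $T^{\tau-L/2}$ times the product of its face values. All weights are nonnegative.

**Lemma 1.** *The mean of each statistic in (6) is the total weight of the pairings of its necklace. Its variance is the total weight of those pairings of two copies in which some pair links the copies. For the third statistic, $P$ sits at one $X$-corner of a junction, and a pure face containing $P$ has its value multiplied by $k_1/N_1$.*

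*Proof.* Use independent $Z_{mt}$ in different strands and apply Wick's formula. Two entries from the same circle and strand have zero expected product, because $1+\mathrm i^2=0$. Every other pair forces equal dates. It contributes $\delta_{ik}\delta_{jl}$ for entries $(i,j)$ and $(k,l)$ of the same group, and $A_{ik}B_{jl}$ for a cross pair.

Summing over dates gives $T^\tau$, and summing over the indices of a face gives the stated trace. The normalization $(\bar N\bar p)^{-L/2}$ has been distributed among the corners. Since $PA=A$, the matrix $P$ does not change a mixed face. Pairings that do not link the two copies make up the squared mean. ∎

**Lemma 2.** *Every pairing has $g\ge\sum(\ell-2)$, where the sum is over its connected components and $\ell$ is the number of circles in a component. For fixed $g_0\ge-4$ and large $N$, the pairings with $g\ge g_0$ and $v\le v_0$ have total weight at most*
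$$\max(\theta,1)^{v_0/2}N^{-g_0+1/2}.$$

*Proof.* Fill each circle with a disc. For each pair, attach a band that joins row corner to row corner and column corner to column corner. The boundary components are the faces. Filling them gives closed surfaces, each with Euler characteristic at most two. This proves the first claim. For a connected pairing, equality holds only if the surface is a sphere.

*Counting.* A face of length one joins neighbouring nodes, so it occurs only at a junction. There are at most 12 such faces. The face lengths $j$ satisfy $\sum(j-2)=2g$, and $j\le3(j-2)$ for $j\ge3$. Hence at most $12+3(2g+12)=6g+48$ corners lie outside faces of length two.

Cut the circles at these corners, which leaves at most $6g+52$ pieces. If a corner lies in a face of length two, the partner of one of its nodes determines the partner of the other. So on each piece the pairing is determined by the partner of one node. There are therefore at most $(2L+1)^{12g+100}$ pairings with a given $g$.

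*Dates and mixed faces.* Let $f_1$ and $f_2$ be the numbers of mixed row and column faces, and put $e=\tau-L/2$. We claim that
$$e\le\min(f_1,\ f_2,\ v/2).\tag{7}$$
A date class with one position is a vertical pair. Thus $\tau\le v+(L-v)/2$, which gives $e\le v/2$.

Next form a multigraph on the date classes, with one edge for each of the $L/2$ pairs of consecutive positions separated by row corners. The degree of a class is its number of positions. In any component, the number of vertices exceeds the number of edges by at most one. If a component has no cross pair, all its degrees are at least two, and there is no excess. If it has a cross pair, it contains a mixed row face. Hence $e\le f_1$, and likewise $e\le f_2$.

*Weights.* A face of length two has value 1 if it is pure, and $\alpha_1$ or $\alpha_2$ if it is mixed. Any other face, of length $j$, has value at most $c_0^{-j/2}N^{1-j/2}$, times $\alpha_1$ or $\alpha_2$ if it is mixed. Here we used $\operatorname{tr}(AA')^h\le\|A\|_F^2$ for $h\ge1$. So a pairing has weight at most
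$$T^e\alpha_1^{f_1}\alpha_2^{f_2}\,c_0^{-3g-24}N^{-g}.$$
By (7), $T^e\alpha_1^{f_1}\alpha_2^{f_2}$ is at most $\theta^e$ if $e>0$, and at most 1 otherwise. In both cases it is at most $\max(\theta,1)^{v/2}$. Since $L=O(\log N)$, summing over $g\ge g_0$ completes the proof. ∎

**Lemma 3.** *Let $\theta\ge1+\varepsilon$, $\gamma=1/q$ and $\bar S=\theta^{-n/2}S$. Then, with errors that tend to zero in mean square,*
$$\operatorname{tr}\bar S^2\approx\gamma^2,\quad \operatorname{tr}\bar S^3\approx\gamma^3,\quad \operatorname{tr}\{(I\otimes P)\bar S^2\}\approx\gamma\Big\{1+(\gamma-1)\frac{k_1}{N_1}\Big\},\quad a'\bar Sa\approx1.$$

*Proof.* Note that $\gamma$ is bounded. The pairing with all pairs vertical has weight $\theta^{L/2}$, and we measure weights relative to it. Call a pairing *long* if $v>L-n/4$. By Lemma 2, the other pairings have relative weight at most $\theta^{-n/8}N^{9/2}\le N^{-1/2}$.

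In a long pairing, every strand contains a vertical pair, so the two circles of each necklace are connected. A long pairing that links two necklaces therefore has $g\ge2$. By Lemmas 1 and 2, the four variances tend to zero.

For the means, a long pairing has $g\ge0$, and those with $g\ge1$ are negligible. Consider a long pairing with $g=0$. Its two discs and its bands lie on a sphere.

A band from one disc to itself separates the sphere together with that disc, and the other disc lies on one side. On the opposite side is an arc whose nodes are paired among themselves without crossings. This arc, with its endpoints, has no vertically paired node. It therefore has fewer than $n/4$ nodes and contains at most one junction. Each of its pairs joins different strands, so it straddles that junction. Hence these pairs are the reflections about the junction. It follows that at each junction each circle has a *cap*: for some $i\ge0$, the $i$ nearest nodes on the two sides are paired by reflection.

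All remaining pairs cross the annulus between the discs, so they preserve or reverse the cyclic order. At least three of them are vertical, so they preserve it. Take a vertical pair in each of the two strands at a junction. Between them, both circles must have the same number of uncapped nodes. Thus the two caps at the junction have the same size. The remaining pairs then form an order-preserving bijection of a cyclically ordered set with a fixed point, so they are all vertical.

It remains to compute the effect of caps of size $i\ge1$ at one junction. Let $x_j=\alpha_1$ for even $j$ and $x_j=\alpha_2$ for odd $j$. With vertical pairs, the $2i$ positions and their adjacent corners contribute $T^{2i}x_0\prod_{j=1}^ix_j^2$. With the caps, they contribute:

- $i$ date classes;
- two faces of length one, whose values multiply to $\bar N$;
- pure faces of length two, of value 1;
- one mixed face of length four, of value $\alpha_1/\bar N$ for even $i$ and $\alpha_2/\bar p$ for odd $i$.

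Since $Tx_{j-1}x_j=\theta$, the ratio of the two contributions is $\theta^{-i}$ for even $i$ and $\beta\theta^{-i}$ for odd $i$. These ratios multiply over the junctions. Up to a vanishing geometric tail, each junction contributes
$$\sum_{i\text{ even}}\theta^{-i}+\beta\sum_{i\text{ odd}}\theta^{-i}=\frac{1+\beta/\theta}{1-\theta^{-2}}=\gamma.$$
At the junction carrying $P$, the terms with $i\ge1$ are multiplied by $k_1/N_1$. Next to a short strand, only $i=0$ is possible. This gives the four means. ∎

**Proof of Theorem 1.** *Version (a).* After the noise is added, $\Sigma_1=\Sigma_2=I$ and the cross-covariance is unchanged. Let $S^\circ$ be $(HH')^{n/2}$ for one draw of the $Z_{mt}$. The expansion of $\mathrm E\|S^\circ\|_F^2=\mathrm E\operatorname{tr}(S^\circ\overline{S^\circ})$ is that of $\mathrm E\operatorname{tr}S^2$, except that each pair within a group has covariance $2I$. There are at most $2n$ such pairs. Hence
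$$\mathrm E\|\widehat S-S\|_F^2\le8^{-n}4^n\,\mathrm E\operatorname{tr}S^2.\tag{8}$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\bar S/\gamma$, and let $u$ be a unit eigenvector for $\lambda_1$. By Lemma 3, $\sum\lambda_j^2$ and $\sum\lambda_j^3$ both tend to one in probability. Since $\sum\lambda_j^3\le\lambda_1\sum\lambda_j^2$, we get $\lambda_1\to1$. With (8), both $\bar S$ and $\theta^{-n/2}\widehat S$ equal $\gamma uu'+o_p(1)$ in Frobenius norm.

It follows that $\operatorname{vec}\widehat A=\pm u+o_p(1)$. The last two relations of Lemma 3 give
$$(a'u)^2=q+o_p(1),\qquad u'(I\otimes P)u=q+(1-q)k_1/N_1+o_p(1).$$
This proves (ii).

*All versions.* We next show that
$$\mathrm E\|\widehat S\|_F^2=O(\theta_*^n),\qquad a'\widehat Sa=\theta_*^{n/2}(1+o_p(1)).\tag{9}$$
In version (a), this follows from Lemma 3 and (8).

For (b) and (c), imagine adding independent noise of covariance $I-\Sigma_m$ to the data. Averaging the resulting statistic over this noise returns the original statistic. In (b) this holds because each product uses a date at most once. In (c) it holds because the complex noise is circularly symmetric, so every nonconstant monomial in it has mean zero. Thus adding the noise preserves means and, by Jensen's inequality, can only increase second moments. We may therefore assume $\Sigma_1=\Sigma_2=I$.

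In (b), let $S_0$ be the expectation of $\widehat S$ over the colourings. It is the part of $(HH')^{n/2}$ with $n$ distinct dates. The expansions of $\mathrm E\|S_0\|_F^2$ and $\operatorname{Var}(a'S_0a)$ are those of Lemma 1, with $T^\tau$ replaced by a count that is no larger. Also
$$\mathrm E\,a'S_0a=\theta^{n/2}\prod_{j<n}(1-j/T)=\theta^{n/2}(1+o(1)).$$
The statistic from one colouring restricts the dates further and multiplies by $n^n/n!\le\mathrm e^n$. Hence $\mathrm E\|\widehat S-S_0\|_F^2\le(\mathrm e^2/8)^n\,\mathrm E\operatorname{tr}S^2$, and (9) follows.

In (c), two entries of one group have zero expected product, and entries of different groups have expected product given by (2). If exactly one entry is conjugated, the expected products are the identity within a group and zero between groups. So the mean of $a'\widehat Sa$ is that of Lemma 1 for $\lfloor T/2\rfloor$ dates. Its variance and $\mathrm E\|\widehat S\|_F^2$ are bounded by subsums of the corresponding sums there. This gives (9).

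Given $\widehat S$, the variable $a'\widehat S\xi$ is centred normal with standard deviation at least $|a'\widehat Sa|$. Also $\|\widehat S\xi\|_2=O_p(\|\widehat S\|_F)$. So (9) gives $1/\mathcal C(\widehat A,A)=O_p(1)$ and $\|\widehat S\|_F\ge N^{20}(1+o_p(1))$.

Without a global factor, $\theta=0$. The same comparisons and Lemma 2 with $g_0=-2$ give $\mathrm E\|\widehat S\|_F^2\le2N^{5/2}$. Markov's inequality completes (i). ∎

For Remark 2, standardize each group by adding noise, and rotate the dates to the eigenvectors of $K$. The new dates are independent, with cross-covariances $\omega_tB\otimes A$, where $\omega_t\in[0,1]$ are the eigenvalues of $K$. Weight date $t$ in (5) by $\omega_t$ and replace $T$ by $\|K\|_F^2\ge1$ in the normalization. A date class now contributes $\sum_t\omega_t^j$, where $j\ge2$ is its number of positions plus its number of cross pairs. This is at most $\|K\|_F^2$, with equality for vertical pairs and for the classes in caps. The proofs for version (a) are otherwise unchanged.

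**Proof of Theorem 2.** Since $\|A\|_{\min}^2\|B\|_F^2\le N$, we have $r_N\ge T^{-1/2}$, so $T\to\infty$. The first part of the sample therefore has $\theta_*\ge1+\varepsilon/2$ eventually. By Theorem 1, $\|B\|_F/|\langle\widehat B,B\rangle|=O_p(1)$.

As $\|\widehat B\|_F=1$, the deleted singular values sum to at most $\sqrt{N/T_2}$. Hence
$$|\langle\widehat B-\check B,B\rangle|\le\sqrt{N/T_2}=O(r_N)\|B\|_F.$$
So $\zeta=\langle\check B,B\rangle$ also satisfies $\|B\|_F/|\zeta|=O_p(1)$.

Condition on $\check B$, and write $\widetilde A=\zeta A+\Delta$, where $\mathrm E\Delta=0$. For a symmetric matrix $J$ and a standard Gaussian vector $\eta$,
$$\Pr\{|\eta'J\eta-\operatorname{tr}J|>2\|J\|_F\sqrt z+2\|J\|_2z\}\le2\mathrm e^{-z}\tag{10}$$
(Boucheron et al., 2013, Example 2.12). For unit vectors $x$ and $y$, the vectors $X_t'x$ and $Y_t'y$ have covariance at most $I$. So $x'\widetilde Ay$ is such a quadratic form, with $\|J\|_F\le T_2^{-1/2}$ and $\|J\|_2\le(NT_2)^{-1/2}$.

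Take $z=5N$ and a union bound over $1/4$-nets of the two spheres, each of size at most $9^N$. This gives $\|\Delta\|_2\le30\sqrt{N/T_2}$ with probability tending to one. The ratio of this bound to $|\zeta|\|A\|_{\min}$ is $O_p(r_N)$. Weyl's inequality gives $\Pr(\widehat k_1=k_1)\to1$. On that event, $\|(I-\widehat P)\zeta A\|_2\le2\|\Delta\|_2$, so
$$\|\widehat P-P\|_2\le\frac{2\|\Delta\|_2}{|\zeta|\|A\|_{\min}}=O_p(r_N).\qquad∎$$

The lower bounds use symmetric functions of the eigenvalues of a matrix. For a partition $\nu$, let $\ell(\nu)$ be its number of parts and $\mathsf t_\nu(D)=\prod_i\operatorname{tr}D^{\nu_i}$. Let $z_\nu$ be the order of the centralizer of a permutation of cycle type $\nu$. Write $\mathsf s_\lambda$ for the Schur function and $f^\lambda$ for the number of standard tableaux of shape $\lambda$. Write $\mathsf P(j)=\mathrm e^{O(\sqrt j)}$ for the number of partitions of $j$. Recall that
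$$\sum_{\nu\vdash j}z_\nu^{-1}\mathsf t_\nu(D)\mathsf t_\nu(\widetilde D)=\sum_{\lambda\vdash j}\mathsf s_\lambda(D)\mathsf s_\lambda(\widetilde D),\qquad(\operatorname{tr}D)^j=\sum_{\lambda\vdash j}f^\lambda\mathsf s_\lambda(D).\tag{11}$$

The box in row $i$ and column $j$ of a partition has *content* $c=2(j-1)-(i-1)$. The zonal polynomial $\mathsf Z_\mu$ is normalized by $\mathsf Z_\mu(I_d)=\prod(d+c)$, with the product over the boxes of $\mu$. We use the following classical facts (James, 1964; Macdonald, 1995, Chapter VII; for (Z4), Stanley, 1989). Here $O$ is a Haar orthogonal matrix of order $d$, and in (Z1) and (Z2) the partitions have at most $d$ parts.

- (Z1) $\mathrm E\,\mathsf s_\lambda(DO)=\mathsf Z_\mu(DD')/\mathsf Z_\mu(I_d)$ if $\lambda=2\mu$. It is zero if $\lambda$ has an odd part.
- (Z2) $\mathrm E\,\mathsf Z_\mu(DO\widetilde DO')=\mathsf Z_\mu(D)\mathsf Z_\mu(\widetilde D)/\mathsf Z_\mu(I_d)$ for symmetric $D,\widetilde D$.
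- (Z3) $(2j-1)!!\,(\operatorname{tr}D)^j=\sum_{\mu\vdash j}f^{2\mu}\mathsf Z_\mu(D)$.
- (Z4) $(\operatorname{tr}D)\mathsf Z_\mu(D)=\sum_\nu\phi(\mu,\nu)\mathsf Z_\nu(D)$ with $\phi\ge0$, where $\nu$ is obtained by adding one box to $\mu$.

Let $D_{k,d}$ be the product of the upper left $k\times k$ blocks of two independent Haar orthogonal matrices of order $d$.

**Lemma 4.** *We have $\mathrm E\,\mathsf s_\lambda(D_{k,d})=0$ unless $\lambda=2\mu$ with $\ell(\mu)\le k$. In that case it equals*
$$w_\mu=\prod_{\text{boxes of }\mu}\Big(\frac{k+c}{d+c}\Big)^2.$$
*Consequently, for $D_1=D_{k_1,N_1}$ and $D_2=D_{k_2,p_1}$,*
$$\Delta_j:=\sum_{\nu\vdash j}z_\nu^{-1}|\mathrm E\mathsf t_\nu(D_1)|\,|\mathrm E\mathsf t_\nu(D_2)|\le\mathsf P(j)\prod_{i=1}^2\min\{1,\kappa_i(1+j/k_i)\}^j.$$

*Proof.* Let $\Pi$ project on the first $k$ coordinates. The nonzero eigenvalues of $D_{k,d}$ are those of $\Pi O\Pi\widetilde O$. Apply (Z1) to $\widetilde O$ and then (Z2) to $O$. This gives $\{\mathsf Z_\mu(I_k)/\mathsf Z_\mu(I_d)\}^2=w_\mu$.

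If $2\mu\vdash j$, every content satisfies $-k<c\le j$. So $(k+c)/(d+c)\le\min\{1,(k+j)/d\}$. Applying (11) to two independent copies of $D_{k,d}$ gives
$$\sum_{\nu\vdash j}z_\nu^{-1}\{\mathrm E\mathsf t_\nu(D_{k,d})\}^2=\sum_{2\mu\vdash j,\ \ell(\mu)\le k}w_\mu^2\le\mathsf P(j)\min\{1,(k+j)/d\}^{2j}.$$
The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 5.** *If $1/2\le\kappa=k/d<1$, the odd moments of $\operatorname{tr}D_{k,d}$ vanish, and $\mathrm E(\operatorname{tr}D_{k,d})^{2j}\le(2j-1)!!\,\kappa^{2j}$ for every $j$.*

*Proof.* The odd moments vanish by symmetry. Evaluating (Z4) at $I_x$ for large integers $x$ gives $x=\sum_\nu\phi(\mu,\nu)(x+c)$, where $c$ is the content of the added box. Hence
$$\sum_\nu\phi(\mu,\nu)=1,\qquad\sum_\nu\phi(\mu,\nu)\,c=0.$$
So $\phi$ defines a Markov chain $\mu_0=\emptyset,\mu_1,\dots$ in which each added content has conditional mean zero. By (Z3), $\Pr(\mu_j=\mu)=f^{2\mu}/(2j-1)!!$. Put $w_\mu=0$ when $\ell(\mu)>k$. Then (11) and Lemma 4 give
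$$\mathrm E(\operatorname{tr}D_{k,d})^{2j}=(2j-1)!!\ \mathrm E\,w_{\mu_j}.$$

Suppose that $\ell(\mu)\le k$. An added box has $c\ge-k$, and it multiplies $w_\mu$ by $(k+c)^2/(d+c)^2$. This factor is zero when the box starts row $k+1$. With $x=c/d$ and $y=(1-\kappa)/\kappa$,
$$\kappa^{-2}\Big(\frac{k+c}{d+c}\Big)^2=\Big(1+\frac{xy}{1+x}\Big)^2=1+2xy-\frac{x^2y\{2(1+x)-y\}}{(1+x)^2}.$$
Because $\kappa\ge1/2$, we have $y\le2(1-\kappa)\le2(1+x)$. The expression is therefore at most $1+2xy$, which has conditional mean one. Thus $\kappa^{-2j}w_{\mu_j}$ is a supermartingale starting at one. ∎

**Proof of Theorem 3.** Let $\mathcal L_\Omega$ be the likelihood ratio against $\mathbb Q$, given the cross-covariance $\Omega=\rho V_1V_2'\otimes U_1U_2'$. By Mehler's formula, its Hermite component of degree $2j$ is the kernel of the $j$th symmetric power of $I_T\otimes\Omega$. Its odd components vanish. For an independent copy $\widetilde\Omega$, it follows that $\mathrm E_{\mathbb Q}\mathcal L_\Omega\mathcal L_{\widetilde\Omega}=\Psi^T$, where $\Psi=\det(I-\Omega\widetilde\Omega')^{-1}$.

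The nonzero eigenvalues of $\Omega\widetilde\Omega'$ are those of $\rho^2D_2\otimes D_1$. Here $D_1=(U_2'\widetilde U_2)(\widetilde U_1'U_1)$, and $D_2$ is defined likewise from the $V_m$. These two matrices are independent and distributed as in Lemma 4. For $x>0$,
$$\Psi^x=\exp\Big(x\sum_{j\ge1}\frac{\rho^{2j}}j\operatorname{tr}D_1^j\operatorname{tr}D_2^j\Big)=\sum_{j\ge0}\rho^{2j}\sum_{\nu\vdash j}z_\nu^{-1}x^{\ell(\nu)}\mathsf t_\nu(D_1)\mathsf t_\nu(D_2).\tag{12}$$
For fixed dimensions the series converges absolutely and uniformly, since $\rho<1$. At $x=T$, its $j$th term is the inner product of the two components of degree $2j$.

Put $\delta=\varepsilon/3$, so that $(1+\delta)^2\theta\le\mathrm e^{-\varepsilon/3}$. We claim that
$$\mathrm E\,\Psi^{(1+\delta)T}\le C_\varepsilon.\tag{13}$$
In case (i), $\theta=T\rho^2$. By (12) and Lemma 4, the left side is at most $\sum_j\mathsf P(j)\{(1+\delta)\theta\}^j$, which is bounded.

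In case (ii), write $\log\Psi=I_1+I_2$ with $I_1=\rho^2\operatorname{tr}D_1\operatorname{tr}D_2$. By Hölder's inequality, it suffices to bound $\mathrm E\,\mathrm e^{x_1I_1}$ and $\mathrm E\,\mathrm e^{x_2I_2}$, where $x_1=(1+\delta)^2T$ and $x_2=x_1/\delta$. Lemma 5 and $\{(2j-1)!!\}^2\le(2j)!$ give
$$\mathrm E\,\mathrm e^{x_1I_1}\le\sum_j\{(1+\delta)^2\theta\}^{2j}.$$
The expansion of $\mathrm e^{x_2I_2}$ is (12) restricted to partitions with no part equal to one. For these, $\ell(\nu)\le j/2$. Hence
$$\mathrm E\,\mathrm e^{x_2I_2}\le\sum_j\mathsf P(j)(x_2\rho^4)^{j/2}.$$
Since $\rho^2\le4/T$, we have $x_2\rho^4\le96/(\varepsilon T)<1/2$. This proves (13).

In particular, $\mathrm E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2=\mathrm E\Psi^T$ is bounded. By the Cauchy–Schwarz inequality, a test whose size tends to zero has power tending to zero.

For estimation, let $\psi$ be a matrix function of the loadings and let $\widehat\psi$ be a statistic, both of unit Frobenius norm. Let $\widetilde\psi$ be the value of $\psi$ at the independent copy. Then
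$$\mathrm E\langle\widehat\psi,\psi\rangle=\mathrm E_{\mathbb Q}\big\langle\widehat\psi,\ \mathrm E_\Omega(\mathcal L_\Omega\psi)\big\rangle\le\{\mathrm E(\Psi^T\langle\psi,\widetilde\psi\rangle)\}^{1/2}.$$
By (13) and Hölder's inequality, this bound tends to zero whenever $\langle\psi,\widetilde\psi\rangle\to0$ in probability.

First take $\psi=aa'$. Then $\langle\psi,\widetilde\psi\rangle=(\operatorname{tr}D_1)^2/k_1^2$, which has mean $N_1^{-2}$. This gives $\mathrm E\,\mathcal C(\widehat A,A)\to0$, and the argument for $B$ is the same.

In case (ii), also take $\psi=(P-\kappa_1I)/\sqrt{k_1(1-\kappa_1)}$, and define $\widehat\psi$ in the same way from $\widehat P$. The orthogonal group acts irreducibly on the traceless symmetric matrices. So $\mathrm E\langle\psi,\widetilde\psi\rangle^2$ is the reciprocal of the dimension of that space, and it tends to zero. Finally,
$$\langle\widehat\psi,\psi\rangle=1-\frac{1-\operatorname{tr}(\widehat PP)/k_1}{1-\kappa_1},$$
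which gives the last claim. ∎

**Proof of Theorem 4.** (i) The best constant in the inequality is the norm of the projection of $d\mathbb P/d\mathbb Q$ on the polynomials of the stated degree. By (12) and Lemma 4, its square is at most
$$\sum_{j\le\varepsilon\min(k_1,k_2)/4}(T\rho^2)^j\Delta_j\le\sum_j\mathsf P(j)\{\theta(1+\varepsilon/4)^2\}^j\le\sum_j\mathsf P(j)\,\mathrm e^{-j\varepsilon/2}<\infty.$$

(ii) Maximize $\sum_t\langle A_0,X_tB_0Y_t'\rangle$ over matrices $A_0,B_0$ with spectral norm at most one and ranks at most $k_1,k_2$. Reject $\mathbb Q$ if the maximum exceeds $T\rho k_1k_2/2$.

Under $\mathbb P$, the value at $(U_1U_2',V_1V_2')$ is $T\rho k_1k_2+O_p(\sqrt{Tk_1k_2})$.

Under $\mathbb Q$, take $1/8$-nets of the two sets in spectral norm. Their product has size $\mathrm e^{O(z)}$, where $z=N(k_1+k_2)$. An approximation error has at most twice the allowed rank, so it is $1/8$ times a sum of two admissible matrices. The maximum is therefore at most twice the maximum over the nets. By (10), it is $O_p(\sqrt{Tk_1k_2z}+z)$.

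Since $z=o(\theta N_1p_1)=o(T\rho^2k_1k_2)$, both error terms are $o_p(T\rho k_1k_2)$. ∎
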